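# ON THE CRITICAL DISCOUNT FOR INFINITE HORIZON OPTIMAL CONTROL PROBLEMS WITH QUASI-PERIODIC COST FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leizarowitz and Zaslavski obtained overtaking optimal solutions for a class of controllable problems with costs periodic in the state, however slowly the discount factor tends to zero. We study quasi-periodic costs with the discount factor $t^{-\alpha}$. The integrands are convex and of quadratic growth in the velocity, and semiconcave in the quasi-periodic variables. We show that the critical exponent is $\gamma=w/(w+2)$, where $w$ is the Diophantine exponent of the nonresonant frequencies. Overtaking optimal solutions always exist if $\alpha>\gamma$, and they fail to exist for a trigonometric potential if $0<\alpha<\gamma$. For badly approximable frequencies existence also fails at $\alpha=\gamma$, and for each $\alpha\in(0,\gamma)$ there is a smooth potential with no weakly overtaking optimal solution.

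2020 *Mathematics Subject Classification.* 49J15, 11J20.

*Key words and phrases.* Infinite horizon, overtaking optimality, discount factor, quasi-periodic integrand.

## 1. Introduction

The overtaking criteria compare trajectories whose total costs may diverge. They were introduced in the theory of economic growth [4, 12] and are now standard in optimal control [2]. Leizarowitz [8] proved an existence theorem for discounted problems on a compact state space. Leizarowitz and Zaslavski [9, Theorem 5.2] extended it to controllable systems on $\mathbb R^n$ which are periodic in the state and satisfy growth and semicontinuity conditions. In their theorem the cost may tend to zero arbitrarily slowly in time. They obtain a single trajectory whose cost on $[0,T]$ exceeds the minimum for that horizon by $o(1)$.

We ask whether periodicity can be weakened to quasi-periodicity in this theorem. The answer depends on the rate of discounting. For example, we prove that for $\alpha>0$ the problem of minimizing

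$$\int_1^T t^{-\alpha}\Big[\tfrac12 z'(t)^2+\sin^2(\pi z(t))+\cos^2(\pi\sqrt2\,z(t))\Big]dt,\qquad T\to\infty, \tag{1.1}$$

from any given initial point has an overtaking optimal solution **if and only if $\alpha>1/3$**.

In general we consider integrands which are periodic functions of $(x,Ax)$, where $x\in\mathbb R^n$ and $A$ is a nonresonant $m\times n$ matrix. Under the convexity, growth and semiconcavity assumptions of Section 2, the critical exponent for this class is $\gamma=w/(w+2)$, where $w$ is the Diophantine exponent of $A^{\mathsf T}$. It is always at least $m/(m+2n)$, with equality for almost every $A$. Thus no choice of nonresonant frequencies, and no amount of smoothness, restores the theorem of [9] for all discount factors.

Quasi-periodic costs have been studied mainly through their value functions. Lions and Souganidis [10] used a trigonometric potential whose extremum is not attained to show that bounded correctors need not exist. The potential in (1.1) is of their type. Calibrated configurations for undiscounted almost periodic chains are studied in [5], and one-dimensional homogenization rates in [6]. The closest quantitative result is that of Liu, Tu and Zhang [11, Theorem 1.2]. For one-dimensional mechanical problems with a Hölder potential of exponent $\nu\le1$ and frequencies of Diophantine index $s$, they obtain the rate $\lambda^{\nu/(\nu+s)}$ for the normalized value with discount $e^{-\lambda t}$. Our exponent comes from a similar balance between the distance to a potential well and its depth. These papers do not treat overtaking optimality, and we know of no earlier existence threshold for it in the quasi-periodic setting.

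Section 2 contains the existence theorem for $\alpha>\gamma$, with a rate of convergence. In Section 3 we show that both the threshold and the exponent in the rate are sharp for every nonresonant $A$, and we settle the case $\alpha=\gamma$ for badly approximable $A$. In Section 4 we construct, for badly approximable $A$ and $0<\alpha<\gamma$, smooth problems with no weakly overtaking optimal solution. Section 5 shows that this last result needs an arithmetic hypothesis.

## 2. Existence of overtaking optimal solutions

We write $|x|$ for the Euclidean norm and $\|x\|$ for the distance from $x$ to the nearest integer vector. The letters $c,C$ denote positive constants which may change from line to line.

Let $m,n\ge1$. Throughout the paper $A$ is a real $m\times n$ matrix which is *nonresonant*, that is, $A^{\mathsf T}k\notin\mathbb Z^n$ for all $k\in\mathbb Z^m\setminus\{0\}$. Set

$$w=\sup\{s:\ \|A^{\mathsf T}k\|\le|k|^{-s}\text{ for infinitely many }k\in\mathbb Z^m\},\qquad \gamma=\frac{w}{w+2},$$

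with $\gamma=1$ if $w=\infty$.

We use the following classical facts [1, 3]. We have $w\ge m/n$, with equality for almost every $A$. By Kronecker's theorem $A\mathbb Z^n+\mathbb Z^m$ is dense in $\mathbb R^m$. Suppose that $\inf_{k\ne0}|k|^s\|A^{\mathsf T}k\|>0$, as is the case for every $s>w$. Then the transference lemma [1, Lemma 3] gives a constant $C_0$ such that for all $R\ge C_0$, $x\in\mathbb R^n$ and $\theta\in\mathbb R^m$

$$\text{there is } q\in\mathbb Z^n\text{ with }\ |q-x|\le R,\quad \|Aq-\theta\|\le C_0R^{-1/s}. \tag{2.1}$$

The matrix $A$ is *badly approximable* if for some $c_A>0$

$$\|Aq\|\ge c_A|q|^{-n/m}\quad\text{for all }q\in\mathbb Z^n\setminus\{0\}. \tag{2.2}$$

This is equivalent to $\inf_{k\ne0}|k|^{m/n}\|A^{\mathsf T}k\|>0$ [3, Chapter V]. For such a matrix $\gamma=m/(m+2n)$, and (2.1) holds with $s=m/n$.

Let $\alpha>0$. Assume that $F(x,\eta,v,t)$ is continuous on $\mathbb R^n\times\mathbb R^m\times\mathbb R^n\times[1,\infty)$, convex in $v$ and $\mathbb Z^{n+m}$-periodic in $(x,\eta)$. Assume also that there is $K\ge1$ such that, for all values of the arguments,

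$$t^{-\alpha}(K^{-1}|v|^2-K)\le F(x,\eta,v,t)\le Kt^{-\alpha}(1+|v|^2), \tag{2.3}$$

$$F(x,\eta+h,v,t)+F(x,\eta-h,v,t)-2F(x,\eta,v,t)\le Kt^{-\alpha}(1+|v|^2)|h|^2. \tag{2.4}$$

These assumptions hold for $F=t^{-\alpha}(\frac12|v|^2+U(x,\eta))$ with any periodic $U\in C^2$.

A *trajectory* is a locally absolutely continuous function $z$ with values in $\mathbb R^n$ and $z'\in L^2_{\rm loc}$. Its domain is $[1,\infty)$ unless another interval is indicated. Set

$$J(z;S,T)=\int_S^TF(z(t),Az(t),z'(t),t)\,dt,\qquad J_T(z)=J(z;1,T),$$

$$\sigma(x;S,T)=\min\{J(z;S,T):z(S)=x\},\qquad D(z,T)=J_T(z)-\sigma(z(1);1,T).$$

The minimum exists because $J$ is coercive and weakly lower semicontinuous in $W^{1,2}$.

A trajectory $z$ is *overtaking optimal* if

$$\limsup_{T\to\infty}\,[J_T(z)-J_T(y)]\le0$$

for every trajectory $y$ with $y(1)=z(1)$. It is *weakly overtaking optimal* if the same holds with $\liminf$ in place of $\limsup$. The criterion used in [9] is $D(z,T)\to0$, which implies both.

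**Theorem 2.1.** *Let $\gamma<\beta<\alpha$. Then for every $x\in\mathbb R^n$ there is a trajectory $z$ with $z(1)=x$ such that*

$$D(z,T)\le CT^{\beta-\alpha}\quad\text{for all }T\ge1.$$

*In particular, $z$ is overtaking optimal. If $A$ is badly approximable, one may also take $\beta=\gamma$.*

The proof rests on two lemmas. The first takes the place of periodicity.

**Lemma 2.1.** *Let $\beta$ be as in Theorem 2.1. For all $x,y\in\mathbb R^n$ and $1\le S\le T\le2S$,*

$$\sigma(x;S,T)-\sigma(y;S,T)\le CS^{\beta-\alpha}.$$

*Proof.* By (2.3), $|\sigma(\cdot\,;S,T)|\le KS^{-\alpha}(T-S)$. We may therefore assume that $\beta<1$, so that (2.1) holds with $s=2\beta/(1-\beta)$. We may also assume that $T-S>R$, where $R=C_0S^\beta$.

Let $\zeta$ be a minimizer for $\sigma(y;S,T)$. By (2.3), $\int_S^T|\zeta'|^2dt\le CS$. The continuous periodic function

$$G(h)=\int_{S+R}^TF(\zeta,A\zeta+h,\zeta',t)\,dt,\qquad h\in\mathbb R^m,$$

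attains its minimum at some $h_0$. Since $G(h_0-h)\ge G(h_0)$, relation (2.4) and periodicity give

$$G(h_0+h)\le G(h_0)+CS^{1-\alpha}\|h\|^2\le G(0)+CS^{1-\alpha}\|h\|^2.$$

By (2.1) there is $q\in\mathbb Z^n$ with

$$|\zeta(S+R)+q-x|\le R,\qquad \|Aq-h_0\|^2\le CS^{\beta-1}.$$

Move from $x$ to $\zeta(S+R)+q$ at constant velocity during $[S,S+R]$, and then follow $\zeta+q$. This shows that

$$\sigma(x;S,T)\le2KRS^{-\alpha}+G(Aq)\le G(0)+CS^{\beta-\alpha}.$$

Finally, $G(0)\le\sigma(y;S,T)+KRS^{-\alpha}$ by (2.3). □

The second lemma is the limiting argument of [9, Theorem 4.1]. It is valid for every $\alpha>0$.

**Lemma 2.2.** *Fix $x$, and for each $M>1$ choose a minimizer $z_M$ for $\sigma(x;1,M)$. Suppose that*

$$E(T)=\sup_{M>T}\,[\sigma(z_T(T);T,M)-\sigma(z_M(T);T,M)]$$

*is finite for arbitrarily large $T$. Then there is a trajectory $z$ with $z(1)=x$ and $D(z,T)\le E(T)$ for all $T>1$.*

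*Proof.* For $M>T$,

$$J_T(z_M)+\sigma(z_M(T);T,M)=\sigma(x;1,M)\le\sigma(x;1,T)+\sigma(z_T(T);T,M).$$

Hence $J_T(z_M)\le\sigma(x;1,T)+E(T)$. By (2.3) and a diagonal argument, some sequence $z_{M_j}$ with $M_j\to\infty$ converges weakly in $W^{1,2}$ on every bounded interval. By lower semicontinuity its limit has the required property. □

*Proof of Theorem 2.1.* Let $\omega(S,T)$ be the oscillation of $\sigma(\cdot\,;S,T)$ on $\mathbb R^n$. For $S\le T\le M$ and every $y$,

$$\inf\sigma(\cdot\,;T,M)\le\sigma(y;S,M)-\sigma(y;S,T)\le\sup\sigma(\cdot\,;T,M).$$

Therefore $\omega(S,M)\le\omega(S,T)+\omega(T,M)$. Splitting $[T,M]$ at the points $2^kT$ and applying Lemma 2.1, we obtain

$$\omega(T,M)\le C\sum_{k\ge0}(2^kT)^{\beta-\alpha}\le CT^{\beta-\alpha}.$$

The theorem now follows from Lemma 2.2. □

## 3. Problems with no overtaking optimal solutions

Let $\theta\in\mathbb R^m$. In this section

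$$J_T(z)=\int_1^Tt^{-\alpha}L_z(t)\,dt,\qquad L_z(t)=\tfrac12|z'(t)|^2+V(z(t)), \tag{3.1}$$

where

$$V(x)=\sum_{i=1}^n\sin^2(\pi x_i)+\sum_{j=1}^m\sin^2\big(\pi(Ax+\theta)_j\big). \tag{3.2}$$

This problem satisfies the assumptions of Section 2, and

$$4\|x\|^2+4\|Ax+\theta\|^2\le V(x)\le n+m. \tag{3.3}$$

**Theorem 3.1.** *For almost every $\theta$ the following assertions hold for every $\alpha>0$ and every trajectory $z$.*

(1) *For each $\beta<\gamma$ we have $\limsup_{T\to\infty}T^{\alpha-\beta}D(z,T)=\infty$.*

(2) *If $\alpha<\gamma$, there is a trajectory $y$ with $y(1)=z(1)$ and $\limsup_{T\to\infty}[J_T(z)-J_T(y)]=\infty$.*

**Theorem 3.2.** *Let $A$ be badly approximable, let $\theta\notin A\mathbb Z^n+\mathbb Z^m$ and let $0<\alpha\le\gamma$. Then no trajectory is overtaking optimal.*

The assertion about (1.1) follows from Theorems 2.1 and 3.2 with $m=n=1$, $A=\sqrt2$ and $\theta=1/2$.

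*Remark 3.1.* After a shift of time, problem (3.1)–(3.2) satisfies all the hypotheses of [9, Theorem 5.2] except periodicity. It can also be written as a periodic problem on $\mathbb R^{n+m}$, with control $v$, dynamics $\xi'=(v,Av)$ and cost $t^{-\alpha}(\frac12|v|^2+\sum_i\sin^2\pi\xi_i)$. In that form Assumptions 1–4 and 6 of [9, Section 5] hold, and every reachable set is dense modulo $\mathbb Z^{n+m}$. So the exact controllability required by Assumption 5 cannot be replaced by approximate controllability.

We need three lemmas. For a trajectory $z$ put

$$u(T)=\min_{1\le t\le T}V(z(t)).$$

Since $L_z\ge0$ and $t^{-\alpha}$ decreases, postponing a piece of a trajectory never increases its cost.

**Lemma 3.1.** *There is $c_0>0$ with the following property. Let $e\le1/2$ and $V(z(t))\ge e$ on $[S,T]$. Then each passage of a coordinate of $z$ across an interval $[j+\frac14,j+\frac34]$, $j\in\mathbb Z$, contributes at least $c_0$ to $\int_S^T(L_z-e)dt$. In particular,*

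$$\operatorname{diam}z([S,T])\le C+C\int_S^T(L_z-e)\,dt.$$

*Proof.* For every $i$,

$$L_z-e\ge\tfrac12|z_i'|^2+\max\{0,\sin^2\pi z_i-\tfrac12\}\ge|z_i'|\sqrt{\max\{0,2\sin^2\pi z_i-1\}}.$$

So we may take $c_0=\int_{1/4}^{3/4}\sqrt{2\sin^2\pi\xi-1}\,d\xi$. □

The next lemma is the main step. A trajectory which is nearly optimal for all horizons has to move slowly, and yet it has to find deep wells.

**Lemma 3.2.** *Let $0<\beta<1$ and suppose that $D(z,T)=O(T^{\beta-\alpha})$. Then $|z(T)|=O(T^\beta)$ and $u(T)=O(T^{\beta-1})$.*

*Proof.* We compare $z$ with two kinds of trajectories. Let $S\le T$, and choose $S_0\le S$ with $V(z(S_0))=u(S)$. Compare $z$ with the trajectory which follows it until time $S_0$ and then rests. Since $L_z\ge u(S)$ on $[S_0,S]$, we get

$$\int_S^Tt^{-\alpha}(L_z-u(S))\,dt\le D(z,T). \tag{3.4}$$

Next, follow $z$ until time $S$, move at unit speed towards a point $y$, and rest on arrival. On $[S,2S]$ this costs at most

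$$V(y)\int_S^{2S}t^{-\alpha}dt+CS^{-\alpha}|y-z(S)|.$$

Since $L_z\ge u(2S)$ on this interval, the bound on $D(z,2S)$ gives

$$S\,[u(2S)-V(y)]\le C\big(|y-z(S)|+S^\beta\big). \tag{3.5}$$

By Kronecker's theorem, for every $\varepsilon>0$ there is $R_\varepsilon$ such that each ball of radius $R_\varepsilon$ contains a point where $V<\varepsilon$. Hence (3.5) implies that $u(T)\to0$.

Set

$$T_k=2^k,\qquad d_k=\operatorname{diam}z([T_k,T_{k+1}]),\qquad \Delta_k=T_k\,[u(T_k)-u(T_{k+1})].$$

Let $k$ be so large that $u(T_k)\le1/2$. Divide $[T_k,T_{k+1}]$ into $N$ equal intervals. On each such interval $[S,T]$, relation (3.4) yields

$$T^{-\alpha}\int_S^T(L_z-u(T))\,dt\le D(z,T)+S^{-\alpha}\frac{T_k}{N}[u(S)-u(T)].$$

Apply Lemma 3.1 with $e=u(T)$ and sum over the $N$ intervals. The last terms telescope, and we obtain

$$d_k\le C_1NT_k^\beta+C_1\Delta_k/N, \tag{3.6}$$

where $C_1$ does not depend on $k$ or $N$.

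If $\Delta_k>0$, there is $y\in z([T_k,T_{k+1}])$ with $V(y)=u(T_{k+1})$. Then (3.5) with $S=T_{k-1}$ gives

$$\Delta_k\le C_2(d_{k-1}+d_k+T_k^\beta). \tag{3.7}$$

This also holds if $\Delta_k=0$.

Fix $N\ge3C_1C_2$. By (3.6) and (3.7), $d_k\le\frac12d_{k-1}+CT_k^\beta$. Thus $d_k=O(T_k^\beta)$, which proves the first assertion. By (3.7), $\Delta_k=O(T_k^\beta)$. Since $u\to0$, we conclude that

$$u(T_k)=\sum_{j\ge k}\Delta_j/T_j=O(T_k^{\beta-1}).\qquad\square$$

**Lemma 3.3.** *If $D(z,\cdot)$ is unbounded, there is a trajectory $y$ with $y(1)=z(1)$ and $\limsup_{T\to\infty}[J_T(z)-J_T(y)]=\infty$.*

*Proof.* Put $x=z(1)$. We construct $y$ in steps. Before step $j$ it is defined on an interval $[1,S]$ and $y(S)=x$; initially $S=1$. Choose $T>S$ with $D(z,T)\ge J_S(y)+j$, and let $\zeta$ be a minimizer for $\sigma(x;1,T)$. Set $y(t)=\zeta(t-S+1)$ on $[S,T]$. Then

$$J_T(y)\le J_S(y)+\sigma(x;1,T)\le J_T(z)-j.$$

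The step ends with a return to $x$ during $[T,T+1]$. □

*Proof of Theorem 3.1.* We combine Lemma 3.2 with the usual duality argument of inhomogeneous approximation [1, Section 4].

For each rational $s\in(0,w)$ fix distinct vectors $k_j\in\mathbb Z^m$ with $\|A^{\mathsf T}k_j\|\le|k_j|^{-s}$. For almost every $\theta$ we have $\|k_j\cdot\theta\|\ge1/6$ for infinitely many $j$. Otherwise there would be $j_0$ and a set of positive measure on which $\cos(2\pi k_j\cdot\theta)>1/2$ for all $j\ge j_0$, contrary to the Riemann–Lebesgue lemma. Fix $\theta$ which has this property for all these $s$.

Let $k=k_j$ satisfy $\|k\cdot\theta\|\ge1/6$, and let $l\in\mathbb Z^n$ be nearest to $A^{\mathsf T}k$. The identity

$$k\cdot\theta=k\cdot(Ax+\theta)-l\cdot x-(A^{\mathsf T}k-l)\cdot x$$

gives

$$\tfrac16\le|k|\,\|Ax+\theta\|+|l|\,\|x\|+|k|^{-s}|x|.$$

Since $|l|\le C|k|$, it follows from (3.3) that

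$$V(x)\ge c|k|^{-2}\quad\text{whenever }|x|\le|k|^s/12. \tag{3.8}$$

Suppose that $D(z,T)=O(T^{\beta-\alpha})$ for some $\beta<\gamma$. We may assume that $\beta>0$. Choose a rational $s$ with $2\beta/(1-\beta)<s<w$. By Lemma 3.2, for large $k$ as above, $z$ remains in the ball $|x|\le|k|^s/12$ up to a time $T=c|k|^{s/\beta}$. By (3.8) and the same lemma,

$$c|k|^{-2}\le u(T)\le C|k|^{-s(1-\beta)/\beta}.$$

This is impossible for large $k$, because $s(1-\beta)/\beta>2$. Assertion 1 is proved. For Assertion 2, take $\beta=\alpha$ and apply Lemma 3.3. □

At $\alpha=\gamma$ a bound on $D(z,\cdot)$ gives no immediate contradiction. Instead we show that a move between wells can be postponed with a fixed temporary gain and an arbitrarily small permanent loss.

*Proof of Theorem 3.2.* Assume that $z$ is overtaking optimal. By Lemma 3.3, $D(z,T)\le B$ for some constant $B$. By Lemma 3.2, $u(T)\le CT^{\alpha-1}$.

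The assumption on $\theta$ means that $V>0$ everywhere. Hence the closed set $\mathcal R=\{t:V(z(t))=u(t)\}$ is unbounded. By (3.3), for each large $t\in\mathcal R$ there is a unique $q(t)\in\mathbb Z^n$ with $|z(t)-q(t)|<1/4$, and

$$\|Aq(t)+\theta\|\le C\sqrt{u(t)}.$$

The function $q$ is locally constant on this part of $\mathcal R$. It is not eventually constant, since $u\to0$ and $V$ has a positive minimum on each ball. So there are arbitrarily large $S<T$ in $\mathcal R$ with $q(S)\ne q(T)$ and $(S,T)\cap\mathcal R=\emptyset$.

On such an interval $u$ has the constant value $e=V(z(S))\le CT^{\alpha-1}$. By (2.2),

$$|q(T)-q(S)|\ge ce^{-m/(2n)}\ge cT^{(1-\alpha)m/(2n)}\ge cT^\alpha,$$

where the last inequality uses $\alpha\le m/(m+2n)$. Set

$$I=\int_S^T(L_z-e)\,dt,\qquad g=\int_S^Tt^{-\alpha}(L_z-e)\,dt.$$

By Lemma 3.1 and (3.4) there is $c_1>0$ such that, for all these intervals with $S$ large,

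$$c_1\le T^{-\alpha}I\le g\le B. \tag{3.9}$$

We now shorten the path $z|_{[S,T]}$. Put $\delta=e^{1/3}$. For large $S$ we have $\delta<1/4$ and $I\ge1$. Consider the closed balls of radius $\delta$ centered at the points of $\mathbb Z^n$. Take the first ball which the path meets, and replace the part between its first and last visits to that ball by a segment traversed at unit speed. Repeat this with the remainder of the path.

By Lemma 3.1 there are at most $1+I/c_0$ replacements. Each new segment has undiscounted cost at most $C\delta$. On the retained parts $L_z-e\ge4\delta^2-e\ge\delta^2$. Their total duration is therefore at most $I/\delta^2$, and their undiscounted cost is at most $I+eI/\delta^2=(1+\delta)I$. We have obtained a path $\Pi$ from $z(S)$ to $z(T)$ with undiscounted cost at most $(1+C_3\delta)I$. By (3.9), if $\Pi$ is started at time $T$ or later, its discounted cost is at most $g+C_3B\delta$.

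Choose an increasing sequence of disjoint intervals $[S_k,T_k]$ of this kind such that $C_3B\sum_k\delta_k\le c_1/2$. Define $y$ by replacing each piece $z|_{[S_k,T_k]}$ by a rest at $z(S_k)$ of duration $T_k-S_k$, followed by $\Pi_k$. All subsequent pieces are postponed by the duration of $\Pi_k$.

The $k$th rest costs at most $J(z;S_k,T_k)-g_k$ and ends no earlier than $T_k$. Consequently

$$J_{T_k}(y)\le J_{T_k}(z)-g_k+C_3B\sum_{j<k}\delta_j\le J_{T_k}(z)-c_1/2$$

for every $k$. This contradicts the overtaking optimality of $z$. □

## 4. Problems with no weakly overtaking optimal solutions

In this section $A$ is badly approximable. Put $\kappa=n/m$ and $p=2\kappa$, so that $\gamma=1/(1+p)$.

**Theorem 4.1.** *For every $\alpha\in(0,\gamma)$ there is a $\mathbb Z^{n+m}$-periodic function $U\in C^\infty(\mathbb R^{n+m})$ such that problem (3.1) with $V(x)=U(x,Ax)$ has no weakly overtaking optimal trajectory from any initial point.*

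We will arrange that the best wells at distance $R$ have height close to $aR^{-p}$ in every direction. Optimality with fixed endpoints then forces a trajectory to move outwards so early that a slower trajectory overtakes it. This mechanism is analogous to the one behind Koopmans' nonexistence result for growth models with a negative discount rate [7]. The first two lemmas construct the potential, and the next two estimate costs.

**Lemma 4.1.** *Let $0<\tau<1/2$. There are $\rho>0$ and a finite set $\Theta\subset\mathbb R^m$ such that the function $d(q)=\min_{\theta\in\Theta}\|Aq-\theta\|$ is positive on $\mathbb Z^n$ and has the following properties.*

(1) *If $|q|$ is large, then $d(q)\ge(1-\tau)^{1+\kappa}\rho|q|^{-\kappa}$.*

(2) *If $x\in\mathbb R^n$ and $|x|$ is large, there is $q\in\mathbb Z^n$ with $|q-x|\le3\tau|x|$ and $d(q)\le(1+\tau)^{1+\kappa}\rho|q|^{-\kappa}$.*

*Proof.* Take $C_0$ from (2.1) with $s=1/\kappa$. Put $C_1=2(C_0\tau^{-\kappa}+1)$ and $\rho=C_1Q^{-\kappa}/\tau$, where $Q$ is so large that

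$$Q^{-\kappa}\le\tfrac12,\qquad\rho\le1,\qquad3\rho Q^{\kappa/2}\le3^{-\kappa}c_A.$$

Fix a unit vector $f\in\mathbb R^m$. Let $b\in\mathbb R^n$ with $1\le|b|\le Q$, and put $R_k=Q^k|b|$. Starting from a large index, use (2.1) to choose $q_k\in\mathbb Z^n$ successively so that

$$|q_k-Q^kb|\le\tau R_k,\qquad\|Aq_{k+1}-\theta_k\|\le C_0(\tau R_{k+1})^{-\kappa},$$

where $\theta_k=Aq_k+\rho R_k^{-\kappa}f$. Then $\|\theta_{k+1}-\theta_k\|\le\frac12C_1R_{k+1}^{-\kappa}$. Hence $\theta_k$ converges modulo $\mathbb Z^m$ to a point $\theta(b)$, and

$$\|\theta(b)-\theta_k\|\le C_1R_{k+1}^{-\kappa}=\tau\rho R_k^{-\kappa}.$$

For large $k$ it follows that

$$(1-\tau)\rho R_k^{-\kappa}\le\|Aq_k-\theta(b)\|\le(1+\tau)\rho R_k^{-\kappa}. \tag{4.1}$$

Let $q\ne q_k$, $|q|\le Q^{1/2}R_k$ and $N=\max\{|q|,R_k\}$. Then $|q-q_k|\le3N$ and $R_k\ge Q^{-1/2}N$. By (2.2) and (4.1),

$$\|Aq-\theta(b)\|\ge c_A(3N)^{-\kappa}-2\rho Q^{\kappa/2}N^{-\kappa}\ge\rho Q^{\kappa/2}N^{-\kappa}. \tag{4.2}$$

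Taking $k$ large, we see that $\|Aq-\theta(b)\|>0$ for every $q$.

If $|q|$ is large, choose $k$ with $Q^{-1/2}R_k\le|q|\le Q^{1/2}R_k$. When $q\ne q_k$, relation (4.2) gives $\|Aq-\theta(b)\|\ge\rho|q|^{-\kappa}$. When $q=q_k$, we have $(1-\tau)R_k\le|q|\le(1+\tau)R_k$, so (4.1) gives both of the bounds stated in the lemma for $\|Aq-\theta(b)\|$.

Let $\Theta$ consist of the points $\theta(b)$, where $b$ runs over a finite $\tau$-dense subset of $\{1\le|b|\le Q\}$. Positivity and Assertion 1 follow. For large $|x|$ there are $k$ and such a vector $b$ with $|Q^kb-x|\le\tau|x|$. The corresponding $q_k$ satisfies Assertion 2. □

**Lemma 4.2.** *Let $0<\delta<1/8$. There are $a>0$ and a periodic $U\in C^\infty(\mathbb R^{n+m})$ such that $V(x)=U(x,Ax)$ has the following properties.*

(1) *We have $0<V\le1/2$, and $V(x)=1/2$ if $\|x\|\ge\delta$.*

(2) *If $|x|$ is large, then $V(x)\ge a|x|^{-p}$.*

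(3) *If $|x|$ is large, there is a point $x^*$ with $|x^*-x|\le\delta^2|x|$ and $V(x^*)\le a|x|^{-p}$.*

*Proof.* Apply Lemma 4.1 with $\tau\le\delta^2/24$ so small that

$$(1+\tau)^{2+p}(1+\delta^2/4)^{-p}\le(1-\tau)^{3+p}. \tag{4.3}$$

Choose $r_0\in(0,\delta)$ smaller than half the least distance between distinct points of $\Theta+\mathbb Z^m$. Let $\chi$ be a smooth nondecreasing function on $[0,\infty)$ which equals the identity near $0$ and equals $1/2$ on $[r_0^2,\infty)$. For $\xi\in[-\frac12,\frac12]^n$ set

$$U(\xi,\eta)=\chi\big(|\xi|^2+\operatorname{dist}(\eta-A\xi,\Theta+\mathbb Z^m)^2\big),$$

and extend $U$ periodically in $\xi$. By the choice of $r_0$ this function is smooth, and

$$V(q+\xi)=\chi(|\xi|^2+d(q)^2),\qquad q\in\mathbb Z^n.$$

Assertions 1 and 2 follow, with $a=(1-\tau)^{3+p}\rho^2$.

Apply Lemma 4.1(2) to the point $(1+\delta^2/2)x$. The resulting $q$ satisfies $|q-x|\le\delta^2|x|$ and $|q|\ge(1+\delta^2/4)|x|$. By (4.3), Assertion 3 holds with $x^*=q$. □

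From now on $V$ is this potential; the number $\delta$ will be fixed at the end of the proof. In the rest of the section $c$ and $C$ depend only on $\alpha,m,n$. Constants denoted by $C_z$, and the meaning of "large", may also depend on $\delta$, on $V$ and on the trajectory or initial point.

For $\lambda,b>0$ set

$$r(t)=(at)^\gamma,\qquad H(t)=\frac{t^{-\alpha}r(t)}{\gamma-\alpha},\qquad h_\lambda(b)=b^{-p}+\lambda b.$$

Then $H(t)\to\infty$, $H'(t)=t^{-\alpha-1}r(t)$ and $ar(t)^{-p}=r(t)/t$. The function $h_\lambda$ has the unique minimizer $b_\lambda=(p/\lambda)^\gamma$. Consequently, for all $Z>0$,

$$aZ^{-p}+\alpha Z/t\ge h_\alpha(b_\alpha)\,r(t)/t,\quad\text{with equality at }Z=b_\alpha r(t). \tag{4.4}$$

We also have

$$T^{-\alpha}b_\alpha r(T)+h_\alpha(b_\alpha)H(T)=h_\gamma(b_\alpha)H(T). \tag{4.5}$$

**Lemma 4.3.** *Let $b\in\{b_\alpha,b_\gamma\}$, $x\in\mathbb R^n$ and $t_j=(1+\delta)^j$. For each unit vector $\nu\in\mathbb R^n$ there is a trajectory $y$ with $y(1)=x$ such that*

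$$y(t_j)=(b\,r(t_j)\nu)^*,\qquad J_T(y)\le(1+C\delta)h_\gamma(b)H(T)$$

*for all large $j$ and $T$, uniformly in $\nu$.*

*Proof.* Put $x_j=(b\,r(t_j)\nu)^*$. Since $r(t_{j+1})-r(t_j)\ge c\delta r(t_{j+1})$, Lemma 4.2(3) gives

$$|x_{j+1}-x_j|\le(1+C\delta)\,b\,[r(t_{j+1})-r(t_j)].$$

As $\gamma<1$, this is less than $t_{j+1}-t_j$ for all $j\ge j_0$, where $j_0$ does not depend on $\nu$.

Join $x$ to $x_{j_0}$ linearly on $[1,t_{j_0}]$. On each later interval $[t_j,t_{j+1}]$, move from $x_j$ to $x_{j+1}$ at unit speed and then rest. We have $L_y\le1$ during the motion and $L_y(t)\le b^{-p}r(t)/t$ during the rest. Therefore

$$J(y;t_j,t_{j+1})\le(1+C\delta)\int_{t_j}^{t_{j+1}}t^{-\alpha}\Big[br'(t)+b^{-p}\frac{r(t)}t\Big]dt=(1+C\delta)h_\gamma(b)[H(t_{j+1})-H(t_j)].$$

It remains to sum over $j$ and to use $H(t_{j+1})\le(1+\delta)H(t_j)$ and $H\to\infty$. □

By Lemma 4.2 we can fix $R_0$ such that $aR_0^{-p}\le\delta$ and $V(x)\ge a\max\{R_0,|x|\}^{-p}$ for all $x$. For a trajectory $z$ put

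$$Z(t)=\max\Big\{R_0,\ \max_{1\le t'\le t}|z(t')|\Big\}.$$

**Lemma 4.4.** *For every trajectory $z$ and every $T\ge1$,*

$$J_T(z)\ge\int_1^Tt^{-\alpha}aZ^{-p}dt+(1-4\delta)\Big[T^{-\alpha}Z(T)+\alpha\int_1^Tt^{-\alpha-1}Z\,dt\Big]-C_z.$$

*Proof.* Let $\varphi_0$ be the primitive, vanishing at $0$, of the indicator of $\{\xi\in\mathbb R:\|\xi\|>\delta\}$. Put $\varphi(x)=(\varphi_0(x_1),\dots,\varphi_0(x_n))$. The map $\varphi$ is 1-Lipschitz and locally constant on $\{\|x\|<\delta\}$, and $|\varphi(x)|\ge(1-2\delta)|x|-\sqrt n$.

We claim that almost everywhere

$$L_z-aZ^{-p}\ge(1-2\delta)\,|(\varphi\circ z)'|.$$

If $\|z(t)\|<\delta$, the right side vanishes and the left side is nonnegative. Otherwise the left side is at least $\frac12|z'|^2+\frac12-\delta\ge(1-2\delta)|z'|$. This proves the claim. Hence

$$\Psi(t):=\int_1^t(L_z-aZ^{-p})\ge(1-4\delta)Z(t)-C_z.$$

The lemma follows from the identity

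$$\int_1^Tt^{-\alpha}\Psi'dt=T^{-\alpha}\Psi(T)+\alpha\int_1^Tt^{-\alpha-1}\Psi\,dt.\qquad\square$$

*Proof of Theorem 4.1.* Assume that $z$ is weakly overtaking optimal. Then $z$ minimizes the cost on every interval $[1,M]$ among trajectories with the same endpoints. It is also unbounded. Otherwise $J_T(z)$ would grow at least like a positive multiple of $T^{1-\alpha}$, whereas Lemma 4.3 provides trajectories of cost $O(T^{\gamma-\alpha})$.

Put $\varepsilon=\delta^{1/3}$. Let $T=t_j$ be large and let $R=b_\alpha r(T)$. We show that

$$Z((1+\varepsilon)T)\ge(1-C\varepsilon)R. \tag{4.6}$$

Let $M$ be the first time at which $|z(M)|=R$. We may assume that $M>(1+\varepsilon)T$, since otherwise (4.6) is clear.

On $[1,T]$ follow the trajectory of Lemma 4.3 with $x=z(1)$, $b=b_\alpha$ and $\nu=z(M)/R$. It ends at $z(M)^*$. Rest there, and then move at unit speed so as to reach $z(M)$ at time $M$. There is enough time, because $\delta^2R<\varepsilon T$ for large $T$. By the minimality of $z$,

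$$J_M(z)\le(1+C\delta)h_\gamma(b_\alpha)H(T)+aR^{-p}\int_T^Mt^{-\alpha}dt. \tag{4.7}$$

For a lower bound, apply Lemma 4.4 at time $M$ and substitute

$$M^{-\alpha}Z(M)=T^{-\alpha}R-\alpha\int_T^Mt^{-\alpha-1}R\,dt.$$

Using (4.4) and (4.5) on $[1,T]$, and $Z\le R$ on $[T,M]$, we find that

$$J_M(z)\ge(1-4\delta)h_\gamma(b_\alpha)H(T)+\int_T^Mt^{-\alpha}\Big[aZ^{-p}-\frac{\alpha(R-Z)}t\Big]dt-C_z. \tag{4.8}$$

Relation (4.4) with $t=T$ says that $aZ^{-p}\ge aR^{-p}+\alpha(R-Z)/T$. Hence (4.7) and (4.8) imply, for large $T$,

$$\int_T^Mt^{-\alpha}(R-Z(t))\Big(\frac1T-\frac1t\Big)dt\le C\delta H(T)\le C\delta T^{-\alpha}R.$$

The integrand is nonnegative and $Z$ is nondecreasing. Restricting the integral to $[T,(1+\varepsilon)T]$, we see that it is at least

$$c\varepsilon^2T^{-\alpha}\,[R-Z((1+\varepsilon)T)].$$

Since $\delta=\varepsilon^3$, this proves (4.6).

Because $t_{j+1}/t_j=1+\delta$, it follows from (4.6) that $Z(t)\ge(1-C\varepsilon)b_\alpha r(t)$ for all large $t$. By Lemma 4.4, (4.4) and (4.5),

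$$J_T(z)\ge(1-C\delta^{1/3})\,h_\gamma(b_\alpha)H(T)\quad\text{for all large }T.$$

On the other hand, Lemma 4.3 with $b=b_\gamma$ gives a trajectory $y$ with $y(1)=z(1)$ and

$$J_T(y)\le(1+C\delta)\,h_\gamma(b_\gamma)H(T)\quad\text{for all large }T.$$

Since $b_\alpha\ne b_\gamma$, we have $h_\gamma(b_\gamma)<h_\gamma(b_\alpha)$. If $\delta$ is small enough, depending only on $\alpha,m,n$, then $J_T(z)-J_T(y)\to\infty$. This contradicts the weak overtaking optimality of $z$. □

## 5. Problems with well approximable frequencies

Good rational approximation of $A$ raises the threshold $\gamma$. It also makes the cost nearly periodic on long ranges of scales, and this favors weak overtaking optimality.

**Theorem 5.1.** *Let $0<\alpha<1$, and let $F=t^{-\alpha}L(x,\eta,v)$ satisfy the assumptions of Section 2. Suppose that $\alpha^2(1+s)>1$ and that, for infinitely many natural numbers $\ell$, every entry of $\ell A$ is within $\ell^{-s}$ of an integer. Then for every $x\in\mathbb R^n$ there is a trajectory $z$ with $z(1)=x$ and*

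$$\liminf_{T\to\infty}D(z,T)=0.$$

*In particular, $z$ is weakly overtaking optimal.*

*Proof.* Adding a constant to $L$ does not change $D$, so we may assume that $L\ge0$. Move from $y_1$ to $y_2$ at unit speed and then follow, with a delay, a minimizer starting at $y_2$. This gives

$$\sigma(y_1;S,M)\le\sigma(y_2;S,M)+CS^{-\alpha}|y_1-y_2|. \tag{5.1}$$

Let $z_M$ be as in Lemma 2.2, and let $[t_1,t_2]\subset[1,M]$ have length at most $1$. Compare $z_M$ with the trajectory which agrees with it up to $t_1$, rests on $[t_1,t_2]$, and continues optimally. By (2.3) and (5.1),

$$\int_{t_1}^{t_2}|z_M'|^2dt\le C+C|z_M(t_2)-z_M(t_1)|.$$

By the Cauchy–Schwarz inequality it follows that

$$\int_{t_1}^{t_2}|z_M'|^2dt\le C. \tag{5.2}$$

Note also that a continuous 1-periodic function with second differences at most $K_1h^2$ is $K_1$-Lipschitz. Hence, by (2.4), $L$ is Lipschitz in $\eta$ with constant $C(1+|v|^2)$.

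Choose $\lambda$ with $1/\alpha<\lambda<\alpha(1+s)$. For $\ell$ as in the statement put $T=\ell^\lambda$ and $P=\ell^{1+s}$, so that $\ell\le T\le P$. Let $M>T$. By (5.2), $|z_T(T)-z_M(T)|\le CT$. Therefore there is $q\in\ell\mathbb Z^n$ with

$$|z_M(T)+q-z_T(T)|\le C\ell,\qquad|q|\le CT,\qquad\|Aq\|\le CT/P.$$

By (5.2), on $[T,\min\{P,M\}]$ the cost of $z_M+q$ exceeds that of $z_M$ by at most $C(T/P)P^{1-\alpha}$. Apply (5.1) at time $T$, and also at time $P$ if $M>P$. We obtain

$$\sigma(z_T(T);T,M)-\sigma(z_M(T);T,M)\le C(\ell T^{-\alpha}+TP^{-\alpha}).$$

The right side does not depend on $M$, and by the choice of $\lambda$ it tends to zero as $\ell\to\infty$. Lemma 2.2 completes the proof. □

*Remark 5.1.* Let $m=n=1$ and let $A$ be a Liouville number. Then $\gamma=1$, and Theorem 5.1 applies to every $\alpha\in(0,1)$. For these $\alpha$ and almost every $\theta$, problem (3.1)–(3.2) has a weakly overtaking optimal trajectory from every initial point, but no overtaking optimal trajectory. In particular, Theorem 4.1 does not extend to all nonresonant matrices.

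We have not determined the threshold for weak overtaking optimality for general $A$. The existence of overtaking optimal solutions at $\alpha=\gamma$ is also left open when $A$ is not badly approximable.
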